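# Linear Dynamic Regret for Online Hard Thresholding without Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Messenger, Dall'Anese and Bortz that online weak-form sparse identification (online WSINDy) has at most linear dynamic regret. The original argument characterizes the fixed points of hard-thresholded gradient descent and compares their supports with those of the iterates. We replace this analysis with one quadratic inequality, which controls both the tracking error and the regret. The proof uses no auxiliary lemma, does not need the minimizers to be unique, and doubles the admissible stepsize. Two examples show that a lower bound on the stepsize, implicit in the original proof, cannot be omitted, and that our growth constant is attained in a limit.

## 1. Context and Motivations

Identifying a differential equation from streaming data leads to a sparse regression problem that changes with each snapshot. The online WSINDy algorithm of Messenger, Dall'Anese and Bortz ([6]) responds to each change with one gradient step and one hard thresholding. Its main guarantee, [6, Theorem 1], bounds the dynamic regret by $C_1+C_2T$. (All numbering and comments concerning [6] refer to the arXiv version of March 2022.)

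Dynamic regret goes back to [10]. For convex costs it has been studied for inexact gradient and proximal gradient methods ([1, 2, 4]) and for the elastic net ([5]). A standard argument in the strongly convex case has three parts: the minimizer is a fixed point of the update, the proximal map is nonexpansive, and the gradient step is a contraction. More recent work treats online hard thresholding with a prescribed number of nonzero entries ([8]), which is a different iteration.

The proof in [6], the only earlier one we know, adapts the convex argument to the $\ell_0$ penalty. It relates fixed points, local minimizers and coordinatewise optimality conditions ([6, Lemma 4.1]), in the tradition of [3]. It takes the optimality conditions for global minimizers from [9]. Finally, it replaces nonexpansiveness with an estimate involving the symmetric difference of two supports.

We show that all three steps can be dropped. The penalty is bounded, so the least-squares gradient is bounded at any global minimizer. Thresholding also moves a vector by only a bounded amount. The error therefore obeys a linear contraction with bounded forcing, whether or not the minimizer is a fixed point.

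The tools we use are classical. Evaluating a quadratic upper bound at a gradient step is the textbook way to bound the gradient of a smooth function ([7]). Summing a perturbed contraction is done in [6] and in [1, Lemma 1 and Theorem 2]. Our contribution is the observation that these two devices suffice.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\mathbf w\|_0$ for the number of nonzero entries of $\mathbf w\in\mathbb R^n$. Time is indexed by $t=0,1,2,\dots$. For $\tau>0$, the map $H_\tau$ sets to zero the entries of magnitude less than $\tau$ and keeps the others. In particular, it changes each entry by at most $\tau$.

## 2. Problem Formulation

At time $t$, the weak-form discretization in [6] supplies a matrix $\mathbf G^{(t)}\in\mathbb R^{m\times n}$, with $m\ge n$, and a vector $\mathbf b^{(t)}\in\mathbb R^m$. Their origin plays no role in the theorem. Given $\lambda_t>0$, the cost is

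$$
F_t(\mathbf w)=\tfrac12\|\mathbf G^{(t)}\mathbf w-\mathbf b^{(t)}\|^2+\tfrac12\lambda_t^2\|\mathbf w\|_0 .
$$

Let $\mathbf w^\star(t)$ be a global minimizer of $F_t$. The dynamic regret of a sequence of estimates $\widehat{\mathbf w}^{(t)}$ is

$$
Reg_D(T)=\sum_{t=0}^T\Big(F_t(\widehat{\mathbf w}^{(t)})-F_t(\mathbf w^\star(t))\Big). \tag{2.1}
$$

> **Problem:** Bound (2.1) when the matrices are uniformly well conditioned, the minimizers move at bounded speed, and one thresholded gradient step is taken at each time.

## 3. Online Hard Thresholding

Starting from any $\widehat{\mathbf w}^{(0)}$, the iteration is

$$
\begin{cases}
\mathbf z^{(t)}=\widehat{\mathbf w}^{(t)}-\alpha_t(\mathbf G^{(t)})^T\big(\mathbf G^{(t)}\widehat{\mathbf w}^{(t)}-\mathbf b^{(t)}\big),\\[2pt]
\widehat{\mathbf w}^{(t+1)}=H_{\tau_t}(\mathbf z^{(t)}).
\end{cases} \tag{3.1}
$$

**Remark 3.1.** The algorithm in [6] is stated with $\tau_t=\lambda_t$ and analyzed with $\tau_t=\alpha_t\lambda_t$. We leave $\tau_t>0$ free so as to cover both. The parameters $\alpha_t,\lambda_t,\tau_t$ may depend on the data and past iterates in any way, which includes the adaptive rule for $\lambda_t$ in [6].

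### 3.1. Regret Analysis

**Theorem 1.** *Suppose that for all $t$:*

1. *the singular values of $\mathbf G^{(t)}$ lie in $[\underline\sigma,\overline\sigma]$, where $\underline\sigma>0$;*
2. *$0<\underline\alpha\le\alpha_t\le\overline\alpha<2/\overline\sigma^2$;*
3. *$\lambda_t\le\overline\lambda$ and $\tau_t\le\overline\tau$;*
4. *$\|\mathbf w^\star(t)\|_0\ge\overline s\ge0$ and $\|\mathbf w^\star(t)-\mathbf w^\star(t+1)\|\le\overline d$.*

*Then there are $C_1,C_2>0$, with $C_2$ independent of $\widehat{\mathbf w}^{(0)}$, such that the iterates (3.1) satisfy*

$$
Reg_D(T)\le C_1+C_2T\qquad\text{for all }T\ge0 .
$$

*Consequently $\sup_{T\ge1}Reg_D(T)/T<\infty$.*

*Proof.* Put $\kappa=\overline\lambda\sqrt{n-\overline s}$ and $\mathbf p^{(t)}=(\mathbf G^{(t)})^T\big(\mathbf G^{(t)}\mathbf w^\star(t)-\mathbf b^{(t)}\big)$. Moving away from $\mathbf w^\star(t)$ creates at most $n-\overline s$ new nonzero entries. By minimality and expansion of the square, every $\mathbf h\in\mathbb R^n$ therefore satisfies

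$$
0\le F_t(\mathbf w^\star(t)+\mathbf h)-F_t(\mathbf w^\star(t))
\le\langle\mathbf p^{(t)},\mathbf h\rangle+\tfrac12\overline\sigma^2\|\mathbf h\|^2+\tfrac12\kappa^2 . \tag{3.2}
$$

Taking $\mathbf h=-\mathbf p^{(t)}/\overline\sigma^2$ gives $\|\mathbf p^{(t)}\|\le\overline\sigma\kappa$. Hence, for every $\mathbf h$, the right side of (3.2) is at most $\frac12(\kappa+\overline\sigma\|\mathbf h\|)^2$.

By (3.1), the error $\mathbf e^{(t)}=\widehat{\mathbf w}^{(t)}-\mathbf w^\star(t)$ obeys the identity

$$
\mathbf e^{(t+1)}=\mathbf A^{(t)}\mathbf e^{(t)}-\alpha_t\mathbf p^{(t)}+\big(H_{\tau_t}(\mathbf z^{(t)})-\mathbf z^{(t)}\big)+\big(\mathbf w^\star(t)-\mathbf w^\star(t+1)\big),
$$

where $\mathbf A^{(t)}=\mathbf I-\alpha_t(\mathbf G^{(t)})^T\mathbf G^{(t)}$. This symmetric matrix has its eigenvalues in $[1-\overline\alpha\,\overline\sigma^2,\,1-\underline\alpha\,\underline\sigma^2]$, so $\rho:=\sup_t\|\mathbf A^{(t)}\|<1$. The last three terms have norms at most $\overline\alpha\,\overline\sigma\kappa$, $\overline\tau\sqrt n$ and $\overline d$. Iterating gives

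$$
\|\mathbf e^{(t)}\|\le r+\rho^t\|\mathbf e^{(0)}\|,\qquad
r:=\frac{\overline\alpha\,\overline\sigma\kappa+\overline\tau\sqrt n+\overline d}{1-\rho}. \tag{3.3}
$$

Now take $\mathbf h=\mathbf e^{(t)}$ in (3.2). With $a=\kappa+\overline\sigma r$ and $c=\overline\sigma\|\mathbf e^{(0)}\|$, the $t$th term of (2.1) is at most

$$
\tfrac12(a+\rho^tc)^2\le\tfrac12a^2+\tfrac12\rho^t(2ac+c^2).
$$

Summing over $0\le t\le T$ proves the theorem with

$$
C_1=\frac{(a+c)^2}{2(1-\rho)},\qquad C_2=\frac{a^2}{2}. \qquad\square
$$

Theorem 1 contains [6, Theorem 1]. That result assumes $\alpha_t<\overline\sigma^{-2}$, so we may take $\overline\alpha=\overline\sigma^{-2}$, and $\overline\tau=\overline\lambda$ or $\overline\tau=\overline\alpha\overline\lambda$ according to the choice in Remark 3.1. Its assumptions that the minimizers are unique and that $\overline s>0$ are not needed. A uniform bound on the tracking error, also obtained in [6], is given by (3.3).

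**Remark 3.2.** The lower bound $\underline\alpha>0$ is not listed in the statement in [6], but the proof there uses $\rho<1$, which forces $\alpha_t\ge(1-\rho)/\overline\sigma^2$. The bound is automatic for the stepsize rule proposed in [6]. That rule takes $1/\alpha_t$ to be the norm of a submatrix of $(\mathbf G^{(t)})^T\mathbf G^{(t)}$, so $\alpha_t\ge\overline\sigma^{-2}$. (The rule thus falls outside the range assumed in [6], while Theorem 1 covers it whenever $\sup_t\alpha_t<2/\overline\sigma^2$.) For freely chosen stepsizes the conclusion can fail without a lower bound, as Section 4.1 shows.

**Remark 3.3.** The proof is unchanged if each coordinate has its own penalty parameter $\lambda_{t,i}\le\overline\lambda$ and its own threshold $\tau_{t,i}\le\overline\tau$.

## 4. Examples

The following examples concern the hypotheses and the constant $C_2$, and are not used in the proof. Both start from the least-squares solution, as in [6].

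### 4.1. Vanishing stepsizes

Let $m=n=1$, $G^{(t)}=1$, $b^{(t)}=t+2$, $\lambda_t=1$, $\tau_t\le1$ and $\alpha_t=1/(2t+4)$. The unique minimizer is $w^\star(t)=t+2$. Thus $\overline s=\overline d=1$ and $\alpha_t<\overline\sigma^{-2}$, and only the lower bound on $\alpha_t$ fails.

We have $\widehat w^{(0)}=2$. If $2\le\widehat w^{(t)}\le2+t/2$, the gradient step adds a number in $[0,\frac12]$ and thresholding has no effect. These bounds therefore hold for all $t$. The $t$th term of (2.1) is then at least $t^2/8$, so the regret is not $O(T)$.

### 4.2. Oscillating data

Let $m=n=2$, $\sigma\ge3$ and $\theta=1-1/\sigma$, and set

$$
\mathbf G^{(t)}=\sigma\mathbf I,\qquad \mathbf b^{(t)}=\big(2,(-1)^t\theta\big),\qquad \lambda_t=1,\qquad \alpha_t=\tau_t=\theta/\sigma^2 .
$$

Minimizing in each coordinate gives the unique minimizer $\mathbf w^\star(t)=(2/\sigma,0)$, whose cost is $(1+\theta^2)/2\le1$. Here $\overline s=\kappa=1$, $\overline d=0$ and $\rho=1-\theta$, so $C_2=\frac12(2+\sqrt2/\sigma)^2$.

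The iterates are $\widehat{\mathbf w}^{(t)}=(2,x_t)/\sigma$, where

$$
x_0=\theta,\qquad x_{t+1}=(1-\theta)x_t+(-1)^t\theta^2 .
$$

Indeed, this recursion gives $|x_t|\le\theta$ and $(-1)^tx_{t+1}\ge\theta(2\theta-1)\ge\theta/\sigma$, so no entry is ever thresholded. For $t\ge1$ it follows that $|x_t-(-1)^t\theta|\ge2\theta^2$, whence $F_t(\widehat{\mathbf w}^{(t)})\ge2\theta^4+1$. Therefore

$$
Reg_D(T)\ge2\theta^4\,T .
$$

Linear growth thus occurs even when the minimizer is constant. Moreover, $2\theta^4/C_2\to1$ as $\sigma\to\infty$, so our $C_2$ cannot be multiplied by any universal factor less than one.

The example also explains why our constant differs from the one computed in the proof in [6], namely

$$
C_2'=\kappa^2+2\kappa r'+\overline\sigma^2(r')^2,\qquad r'=\frac{\overline d+\overline\alpha\overline\lambda\sqrt n}{1-\rho}. \tag{4.1}
$$

At $\sigma=10$ we have $C_2'<1.05$ and $2\theta^4>1.31$, so (4.1) is not valid in general. Its derivation uses the bound $\|\mathbf p^{(t)}\|_\infty<\lambda_t$ from [6, Lemma 4.1], whereas here $\|\mathbf p^{(t)}\|_\infty=\sigma-1$. A bound of that form requires a normalization of $\mathbf G^{(t)}$. Appendix A recovers (4.1) under such a normalization.

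## 5. Conclusions

We have derived the linear regret bound for online WSINDy from inequality (3.2) and a geometric series. Sparsity enters only through two facts: the penalty is bounded, and thresholding causes a bounded displacement. Section 4.2 shows that sublinear regret would require further hypotheses, even for a constant minimizer.

## Appendix A. Normalized columns

This appendix is not needed for Theorem 1. In addition to the hypotheses of that theorem, suppose that $\tau_t=\alpha_t\lambda_t$ and that every column of $\mathbf G^{(t)}$ has norm at most one. We show that one may then take $C_2=C_2'/2$, using the coordinatewise optimality conditions familiar from [3, 6, 9].

Let $S_t$ and $S_t^\star$ be the supports of $\widehat{\mathbf w}^{(t)}$ and $\mathbf w^\star(t)$. Subtracting $\mathbf p^{(t)}_i$ from the $i$th entry of $\mathbf w^\star(t)$ lowers the quadratic part of $F_t$ by at least $\frac12(\mathbf p_i^{(t)})^2$. It raises the penalty by at most $\frac12\lambda_t^2$, and does not raise it if $i\in S^\star_t$. By minimality, $\mathbf p^{(t)}_i=0$ on $S^\star_t$ and $|\mathbf p^{(t)}_i|\le\lambda_t$ elsewhere. In particular, $\|\mathbf p^{(t)}\|\le\kappa$.

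Put $\mathbf y=\mathbf A^{(t)}\mathbf e^{(t)}$, so that $\mathbf z^{(t)}-\mathbf w^\star(t)=\mathbf y-\alpha_t\mathbf p^{(t)}$. Consider the $i$th entry of $\widehat{\mathbf w}^{(t+1)}-\mathbf w^\star(t)$.

- If $i\in S_t^\star$, it equals $\mathbf y_i$ when $i\in S_{t+1}$, and otherwise differs from $\mathbf y_i$ by at most $\tau_t=\alpha_t\lambda_t$.
- If $i\notin S_t^\star$, it equals $\mathbf y_i-\alpha_t\mathbf p_i^{(t)}$ when $i\in S_{t+1}$, and otherwise vanishes.

Hence

$$
\|\mathbf e^{(t+1)}\|\le\rho\|\mathbf e^{(t)}\|+\alpha_t\lambda_t\sqrt{|S_{t+1}\triangle S_t^\star|}+\overline d ,
$$

which is the recurrence of [6]. It gives $\|\mathbf e^{(t)}\|\le r'+\rho^t\|\mathbf e^{(0)}\|$. By (3.2), the $t$th term of (2.1) is at most

$$
\tfrac12\big(\kappa^2+2\kappa\|\mathbf e^{(t)}\|+\overline\sigma^2\|\mathbf e^{(t)}\|^2\big)\le\tfrac12C_2'+O(\rho^t),
$$

and summing over $t$ proves the claim. $\square$
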